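# Resource power in data re-uploading models measures formula size and learning complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The resource requirement of a target function is the least cumulative resource power with which a quantum model approximates it. Shaya and Pira introduced this quantity, bounded it from below, and conjectured that suitable ensembles with larger requirements are harder to learn from statistical queries. We characterize the requirement in their one- and two-qubit models at unrestricted encoding depth. The cohering and entangling requirements are polynomially equivalent to Boolean and bipartite formula size, respectively. The equivalence allows a constant factor in the error and polynomial factors in the inverse error and the number of input digits. For imaginarity we give an exact formula. We then prove the conjecture for three families of models. At a fixed small error and tolerance, and for large powers $P$ below an explicit threshold, both the sample complexity and the logarithm of the statistical query complexity have order $P^2\log(L/P^2)$ for coherence at depth $L$, order $P^2N$ for entanglement on $N\times N$ inputs, and order $P^2n$ for magic on $n$ qubits with binary inputs. The lower bounds hold on average over ensembles whose targets all have requirement of order $P$.

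## 1 Introduction

A data re-uploading circuit alternates trainable gates with input-dependent gates and outputs an expectation value [2]. Such circuits are universal approximators even on one qubit [3]. Shaya and Pira [1] asked which quantum resources this universality consumes. They charged each trainable gate for the resource it can create, and showed that the total charge controls the oscillation of the output, its odd part, or its distance from product functions.

These conditions are necessary but not sufficient, and none of them ever demands a power greater than two. Ref. [1] leaves open which functions a given budget can approximate and how the budget affects generalization. It also conjectures that, for suitable ensembles, a larger requirement means a larger average-case statistical query complexity. The common difficulty is that a budget does not bound the number of gates. It can be spread over arbitrarily many weak gates, with arbitrarily long free computations between them.

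Consider the target $\cos(\omega x^2)$ on $[-1,1]$, with large $\omega$ and error $1/2$. Its correlation with every sinusoid is $O(\omega^{-1/2})$ by van der Corput's lemma. A sum of sinusoids that approximates it therefore has total weight $\Omega(\sqrt\omega)$. One qubit nevertheless needs only a cohering power polynomial in $\log\omega$. The reason is that binary multiplication has small Boolean formulas. We show that small formulas are the only reason for a small requirement.

**Main contributions.**

1. **Coherence and entanglement.** Every model function of power $P$ is a classical tree network of height $O(\log(2+P))$ over sinusoids or product functions. Conversely, a network of height $h$ can be approximated to error $\varepsilon$ with power polynomial in $2^h/\varepsilon$ (Theorem 1). For targets resolved by $b$ input digits, the requirements are polynomially equivalent to formula size, up to factors polynomial in $b/\varepsilon$ and a constant factor in the error (Theorem 2).

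2. **Imaginarity.** We determine the requirement of every continuous target at every positive error. One non-real trainable gate always suffices (Theorem 3).

3. **Learning.** For the families of Table 1, at fixed small error and tolerance, we determine the sample complexity and the logarithm of the statistical query complexity up to constant factors (Theorem 4). This proves the conjecture of Ref. [1] for these families.

| Resource | Circuits | Inputs, drawn uniformly | $\Gamma(P)$ | $P_{\max}$ |
|---|---|---|---|---|
| Coherence | one qubit, depth at most $L$ | $[-1,1]$ | $P^2\log(L/P^2)$ | $\sqrt L/4$ |
| Entanglement | two qubits, any depth | a product of two $N$-point sets | $P^2N$ | $\sqrt N$ |
| Magic | $n$ qubits, any depth | $\{0,1\}^n$ | $P^2n$ | $2^{n/4}$ |

*Table 1. At fixed small error and tolerance, and for $P$ between a large constant and $P_{\max}$, learning takes $\Theta(\Gamma(P))$ examples or $\exp\Theta(\Gamma(P))$ statistical queries.*

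**Outline.** Section 2 defines the models. Section 3 treats coherence and entanglement, Section 4 imaginarity, and Section 5 learning. Section 6 discusses what remains open. All proofs are in the appendices.

## 2 Framework and notation

We write $R_a(t)=e^{-it\sigma_a/2}$, and $O(V)$ for the Bloch rotation of a one-qubit gate $V$. The norm of a matrix is its operator norm unless stated otherwise. Errors in a product of contractions add, and an error $\eta$ in a circuit changes its output by at most $2\eta$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

### 2.1 Models and resource requirements

We use the models of Ref. [1] with a pure initial state.

The *one-qubit model* starts in $|0\rangle$, interleaves trainable gates with encoding gates $R_z(x)$, $x\in[-1,1]$, and measures $Z$. The expectation value $f(x)$ is the model function. The depth is the number of encoding gates.

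The *two-qubit model* starts in $|00\rangle$ and measures $Z\otimes Z$. Qubit $i$ encodes only $x_i$, by $R_z(x_i)$ or $R_y(x_i)$ on $[-1,1]$, or by $R_y(2\arcsin\sqrt{x_i})$ on $[0,1]$. The trainable gates are local gates and $R_{ZZ}(\gamma)=e^{-i\gamma Z\otimes Z/2}$.

The power $p_R(V)$ is the largest increase that $V$ can cause in the generalized robustness of the resource $R$. The robustness of $\rho$ is the least $t\ge0$ with $\rho\le(1+t)\sigma$ for a free state $\sigma$. By [1, Lemmas 2.1 and 5.1],
$$
p_C(V)=\sqrt{1-O(V)_{zz}^2},\qquad p_I(V)=\sqrt{1-O(V)_{yy}^2},\qquad p_E(R_{ZZ}(\gamma))=|\sin\gamma|.
$$
The cumulative power is the sum over the trainable gates. Power is subadditive, so merging adjacent one-qubit gates never increases this sum.

For a continuous target $g$ with values in $[-1,1]$, the *requirement* $P_R(g,\varepsilon)$ is the infimum of the cumulative power over circuits of any depth with $\|f-g\|_\infty\le\varepsilon$. Coherence $C$ and imaginarity $I$ refer to the one-qubit model, and entanglement $E$ to the two-qubit model.

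### 2.2 Networks and formulas

The *features* for coherence are the functions $\cos(kx+\phi)$ with $k\in\mathbb Z$. For entanglement they are the products $a(x_1)b(x_2)$ of continuous functions bounded by one. Let $\mathcal N_R(0)$ consist of the finite linear combinations of features with coefficients satisfying $\sum_i|c_i|\le1$. This is a class of the kind used by Barron for shallow networks [4].

A *node function* is any map $\varphi:[-1,1]^2\to[-1,1]$ with
$$
|\varphi(u,v)-\varphi(u',v')|\le|u-u'|+|v-v'|.
$$
Examples are $uv$, $\min\{u,v\}$, $\max\{u,v\}$, convex combinations, and $u+v$ clipped to $[-1,1]$. The networks of *height* $h+1$ are
$$
\mathcal N_R(h+1)=\{\varphi(u,v):\ u,v\in\mathcal N_R(h),\ \varphi\text{ a node function}\}.
$$
These classes increase with $h$, and are compositional classes in the sense of Ref. [5]. An error $\eta$ in each of the $2^h$ leaves changes a network of height $h$ by at most $2^h\eta$.

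A *formula* is a tree of binary AND and OR gates, with negations and constants allowed. Its size is its number of leaves, and its depth ignores negations. The bits $\beta_1,\dots,\beta_s$ represent the *$s$-digit number* $-1+\sum_l2^{1-l}\beta_l$. A list of formulas thus computes a number, which we call its value.

We use two standard facts [6]. A formula of size $F$ has an equivalent one of depth $O(\log 2F)$, by Spira's theorem. Addition, comparison and multiplication of $b$-bit integers have depth $O(\log b)$.

## 3 Coherence and entanglement

### 3.1 Resource power and network height

**Theorem 1 (Power is exponential in network height).** *Let $R\in\{C,E\}$. There is an absolute constant $c$ such that:*

*(a) Every model function of cumulative power at most $P$ belongs to $\mathcal N_R(h)$ with $h=37+4\lceil\log_2(2P+3)\rceil$.*

*(b) Every $u\in\mathcal N_R(h)$ satisfies $P_R(u,\varepsilon)\le(2^h/\varepsilon)^c$ for $0<\varepsilon\le1/2$.*

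Let $h_R(g,\varepsilon)$ be the least height of a network within uniform distance $\varepsilon$ of $g$. For $\varepsilon\le 1/2$ the theorem gives
$$
h_R(g,\varepsilon)=O\bigl(\log(2+P_R(g,\varepsilon))\bigr),\qquad
\log\bigl(2+P_R(g,2\varepsilon)\bigr)=O\bigl(h_R(g,\varepsilon)+\log(1/\varepsilon)\bigr).
$$
Neither bound involves the encoding depth or the smoothness of $g$.

The proof is in Appendix B. For (a), we cut the circuit into at most $P+1$ pieces of bounded power. The entries of each piece are combinations of features with bounded weight, however long the piece is. A balanced tree multiplies the pieces.

For (b), evaluating the nodes one after another would multiply the height by the number of digits carried. We instead let each node produce its leading digits before it receives its later ones. This gives formulas of depth $O(h+\log(1/\varepsilon))$, which one qubit can evaluate. Digits depend discontinuously on the input, so the circuit averages over several rounding rules.

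### 3.2 Resource power and formula size

Fix $b\ge3$. The *grid* consists of the inputs whose coordinates have the form $2\pi j/2^b$ with $j\in\mathbb Z$. For coherence, a formula reads the $b$ bits of $j\bmod 2^b$. For entanglement, each leaf may be any Boolean function of one coordinate; these are the bipartite formulas of Ref. [7]. Let $F_R(g,\varepsilon)$ be the least total size of a list of formulas whose value is within $\varepsilon$ of $g$ on the grid.

**Theorem 2 (Power is polynomially equivalent to formula size).** *Let $R\in\{C,E\}$ and $0<\varepsilon\le1/2$. Suppose that $g$ changes by at most $\varepsilon$ when each coordinate changes by at most $4\pi2^{-b}$. Then, for an absolute constant $c$,*
$$
F_R(g,2\varepsilon)\le\left(\frac{b\,(2+P_R(g,\varepsilon))}{\varepsilon}\right)^{c},
\qquad
P_R(g,3\varepsilon)\le\left(\frac{b\,F_R(g,\varepsilon)}{\varepsilon}\right)^{c}.
$$

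Appendix C gives the proof. At fixed error, $\cos(\omega x^2)$ and $\cos(\omega x_1x_2)$ are resolved by $b=O(\log\omega)$ digits and are computed by two multiplications and a fixed lookup table. Their requirements are therefore at most polynomial in $\log\omega$.

The theorem also limits what explicit lower bounds can be expected. Place the $\pm1$ values of an $n$-bit Boolean function at the points $2\pi j/2^{n+3}$, $0\le j<2^n$. Interpolate linearly and extend by constants. At error $1/4$, a sequence of such targets has cohering requirement polynomial in $n$ exactly when the Boolean functions lie in nonuniform $\mathsf{NC}^1$. A superpolynomial lower bound for a language in $\mathsf{NP}$ would thus separate these two classes.

**Relation to earlier work.** Our evaluation of formulas by commutators is Barrington's construction [8], in the one-qubit form of Refs. [9, 10]. Ref. [9] also simulates bounded-width quantum programs classically under a syntactic gap condition. Ref. [11] relates memoryless communication to bipartite branching programs. These works have discrete inputs and count steps or message lengths, whereas cumulative power does not bound the number of steps. Producing redundant digits in order of significance is the idea of on-line arithmetic [12], which we apply to arbitrary Lipschitz nodes.

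## 4 Imaginarity

For imaginarity the requirement has a closed form. Write $(a)_+=\max\{a,0\}$, and put
$$
\vartheta_-(x)=\arcsin\max\{g(x)-\varepsilon,-1\},\qquad
\vartheta_+(x)=\arcsin\min\{g(x)+\varepsilon,1\}.
$$
These are the extreme latitudes that the final Bloch vector may have.

**Theorem 3 (Exact imaginarity requirement).** *For every continuous $g:[-1,1]\to[-1,1]$ and every $\varepsilon>0$,*
$$
P_I(g,\varepsilon)=\sin\alpha,\qquad
\alpha=\tfrac12\max_x\bigl(\vartheta_-(x)-\vartheta_+(-x)\bigr)_+ .
$$
*The infimum is unchanged if all trainable gates but one are required to be real.*

The proof is in Appendix D. As $\varepsilon\to0$, the requirement tends to $\|\sin((\arcsin g)_{\rm odd})\|_\infty$, where $u_{\rm odd}(x)=[u(x)-u(-x)]/2$. The lower bound of Ref. [1] tends to $\|g_{\rm odd}\|_\infty$. For $g(x)=(1+x)/2$ these values are $1/\sqrt2$ and $1/2$. No target requires more than unit imaginarity power, so there is no large-power regime for this resource.

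## 5 Resource requirements and learning

We now fix one of the families in Table 1, with input distribution $\mu$. The first two use the models of Section 2.1.

For magic, a continuous phase encoding would itself supply the resource [1, Theorem 4], so we use binary inputs. The circuit starts in $|0^n\rangle$, may apply $Z^{x_i}$ to any qubit, and measures $Z$ on the first qubit. Its trainable gates are Clifford gates, which are free, and one-qubit gates, which are charged their one-qubit magic power $p_M$. The free one-qubit states form the octahedron $\|s\|_1\le1$ in the Bloch ball.

A target $g$ with values in $[-1,1]$ generates examples $(x,y)$ with $x\sim\mu$, $y=\pm1$ and $\mathbb E[y\mid x]=g(x)$. A *statistical query* is a measurable function $q(x,y)\in[-1,1]$. It is answered by any number within the tolerance $\tau$ of $\mathbb Eq$ [13]. A learner knows $\mu$, may be adaptive and randomized, and has unlimited computation. It succeeds if its output is within $\varepsilon$ of $g$. In this section and in Appendix E, distances between functions are taken in $L^1(\mu)$ unless stated otherwise.

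**Theorem 4 (Squared power determines the cost of learning).** *There is an absolute constant $\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $0<\tau\le\varepsilon/4$ there are $c_1,c_2>0$, depending only on $\varepsilon$ and $\tau$, such that for each family in Table 1 and $c_2\le P\le P_{\max}$:*

*(a) The targets within $\varepsilon/12$ of a model function of power at most $P$ can be learned with $e^{c_2\Gamma(P)}$ statistical queries. They can also be learned with probability at least $2/3$ from $c_2\Gamma(P)$ examples.*

*(b) There is a finite ensemble of model functions of power at most $P$, none of which is within $\varepsilon$ of a model function of power at most $c_1P$. Learning a uniformly random member with probability at least $2/3$ requires at least $e^{c_1\Gamma(P)}$ statistical queries, or at least $c_1\Gamma(P)$ examples.*

Here all model functions belong to the chosen family. The proof is in Appendix E.

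The conjecture in [1, Section 7] compares ensembles within a fixed family, at fixed error and tolerance. Part (b) supplies ensembles whose targets have requirement of order $P$. By part (a), each is harder than *every* ensemble generated with a power smaller by a sufficiently large constant factor, within the stated range. Some choice of ensemble is unavoidable, since a single known target costs nothing to learn.

The square arises from sampling. Arbitrarily many weak gates of total power $P$ can be replaced by $O(P^2/\varepsilon^2)$ gates from a finite set. Conversely, about $P^2$ gates with angles of order $1/P$ and independent signs change the output by a constant amount.

**Relation to earlier work.** Statistical complexity has been bounded in terms of the robustness of added channels [14] and the number of trainable gates [15]. Ref. [16] studies learnability through a different resource measure, and Ref. [17] proves statistical query hardness for output distributions of random circuits. To our knowledge, matching bounds in terms of cumulative power were not known. The sampling step combines Maurey's empirical method [18] with Campbell's randomized compilation [19]. The extraction of a hard ensemble adapts the potential argument of Szörényi and Feldman [20, 21].

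## 6 Discussion and outlook

In the one- and two-qubit models, cohering and entangling power measure the classical complexity of the target up to polynomial losses. Imaginarity power measures only an asymmetry. In the three learning families, the same quadratic dependence on power governs examples and statistical queries. The resource enters only through the information needed to specify one weak gate.

These results concern existence. We do not give efficient procedures for finding an optimal circuit or for training it.

**Open questions.**

1. **Exponents.** The exponents in Theorems 1 and 2 are not optimized, and their true values are unknown.
2. **Vanishing error.** The constants in Theorem 4 depend on $\varepsilon$ and $\tau$. Their sharp dependence remains open.
3. **Generative models.** Theorem 4 concerns one output bit conditioned on an input. It does not cover the joint distribution of many measured qubits.

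---

# Appendix

## A Auxiliary results

### A.1 Removing the free gates

**Lemma A.1.** *For coherence, entanglement and magic, a model function of power at most $P$ has the form*
$$
f=\langle0|W^\dagger H_0W|0\rangle,\qquad W=e^{-i\theta_mH_m/2}\cdots e^{-i\theta_1H_1/2},
$$
*where $|0\rangle$ is the initial state, $\theta_j\ge0$, and each $H_j(x)$ is a Hermitian unitary. Moreover:*

- *For coherence, $H_0=\pm Z$ and $H_j=\cos(k_jx+\phi_j)X+\sin(k_jx+\phi_j)Y$ for $j\ge1$. The integers $0,k_1,\dots,k_m$ have total variation at most the depth.*
- *For entanglement, $H_j=(a_j(x_1)\cdot\sigma)\otimes(b_j(x_2)\cdot\sigma)$ for $j\ge0$, with continuous unit vectors $a_j,b_j$.*
- *For magic, call $\pm(-1)^{k\cdot x}Q$ a signed Pauli term if $k\in\{0,1\}^n$ and $Q$ is a Pauli string. Then $H_0$ is such a term, and every other $H_j$ combines three such terms with a unit coefficient vector.*

*In the first two cases $\theta_j\le\pi/2$ and $\sum_j\theta_j\le\pi P/2$. In the third, $\sum_j\theta_j=O(P)$.*

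*Proof.* For coherence, Euler angles write a trainable gate as $FR_y(\theta)F'$. Here $0\le\theta\le\pi/2$, $\sin\theta=p_C$, and $F,F'$ are products of $z$ rotations and $R_y(\pi)$. For entanglement, local gates reduce each $R_{ZZ}$ angle to $[0,\pi/2]$. In both cases $\theta\le(\pi/2)\sin\theta$.

For magic, a state of robustness $t$ has a Bloch vector with $\|s\|_1\le1+(1+\sqrt3)t$. Suppose $s$ is a unit vector, and let $r$ be the Euclidean length of its two coordinates of smallest modulus. Then $r^2\le2/3$ and $\|s\|_1-1\ge r-r^2\ge r/6$. Each column of $O(V)$ is the image of a free state, so it lies within $O(p_M(V))$ of a signed coordinate vector. When $p_M(V)$ is below an absolute constant, these three vectors form the rotation matrix of a Clifford gate. Thus, up to a phase, $V$ is a Clifford gate times a rotation by an angle $O(p_M(V))$. Above that constant the same conclusion is trivial.

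Now move all free gates and encoding gates to the end of the circuit, and absorb them into the readout. Each generator is conjugated by the product of the free and encoding gates that preceded it. For coherence this product is $R_y(\pi)^sR_z(\kappa x+\phi)$, and each encoding gate changes $\kappa$ by $\pm1$. For entanglement it is local. For magic it is, up to a phase, a Clifford gate times a Pauli string whose exponents are linear in $x$. This gives the stated forms. ∎

We also need the bound
$$
p_M(R_y(\theta))\le|\theta|. \tag{A.1}
$$
Indeed, if $\rho\le(1+t)\sigma$ and the Bloch vector of $\rho'$ is within $\eta$ of that of $\rho$, then $\rho'\le(1+t)\sigma+\eta\mathbf 1/2$. Hence $\rho'$ has robustness at most $t+\eta$.

### A.2 Input-dependent rotations

Let $R\in\{C,E\}$. An input-dependent one-qubit gate $G(x)$ has *cost at most $P$* if it is a uniform limit of circuits of power at most $P$. In the two-qubit model this means convergence to $G(x)\otimes\mathbf 1$ on the subspace where the second qubit is $|0\rangle$.

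Costs add under products and are preserved by uniform limits. They are also preserved by inversion, because conjugation by a free Pauli gate inverts an encoding gate. A fixed gate costs at most one.

For $D=R_z(\zeta)$ we have $DYD^\dagger+D^\dagger YD=2\cos\zeta\,Y$. As in [1, Appendix E.1], the Lie product formula gives, uniformly in $\zeta$,
$$
\Bigl\|\bigl[D R_y(\tfrac a{2\nu})D^\dagger\,D^\dagger R_y(\tfrac a{2\nu})D\bigr]^\nu-R_y(a\cos\zeta)\Bigr\|=O(a^2/\nu). \tag{A.2}
$$

**Lemma A.2.** *Let $u\in\mathcal N_R(0)$.*

*(a) The gate $R_y(au)$ has cost at most $|a|$.*

*(b) Let $\chi:[-1,1]\to[0,1]$ be $\lambda$-Lipschitz, with $\lambda\ge1$, and let $0<\eta\le1$. Then $R_y(\pi\chi(u))$ is uniformly within $\eta$ of a gate of cost $O(\lambda^3/\eta^4)$.*

*Proof.* (a) Rotations about $y$ commute, so it suffices to treat one feature. For coherence, take $\zeta=kx+\phi$ in (A.2). The gates $D$ are free, and the remaining gates have total power at most $|a|$.

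For entanglement, every local rotation $R_y(\alpha(x_i))$ with continuous $\alpha$ is a uniform limit of local circuits. This follows from (A.2), since the encoding angle ranges over an interval shorter than $2\pi$, on which trigonometric polynomials are dense. Write the feature as $u=\cos\alpha(x_1)\cos\beta(x_2)$. The four conjugates of $Z\otimes Z$ by $R_y(\pm\alpha)\otimes R_y(\pm\beta)$ average to $u\,Z\otimes Z$. The Lie product formula therefore approximates $e^{-iauZ\otimes Z/2}$ with power at most $|a|$. With the second qubit in $|0\rangle$ this is $R_z(au)$, and a local change of basis gives $R_y(au)$.

(b) Extend $\chi$ to a $2\pi$-periodic $\lambda$-Lipschitz function with values in $[0,1]$. By Jackson's theorem, $\pi\chi(u)$ is within $\eta$ of a sum $\sum_{k=0}^Ka_k\cos(ku+\phi_k)$ with $K=O(\lambda/\eta)$ and $a_k=O(1)$. This changes the rotation by at most $\eta/2$. By (a), $R_z(ku+\phi_k)$ costs at most $k+2$. Apply (A.2) to each term with $\nu=O(K/\eta)$ large enough that the errors sum to at most $\eta/2$. The total cost is $O(K^2\nu)$. ∎

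## B Network height

### B.1 From circuits to networks

*Proof of Theorem 1(a).* Define the weight of a function as the infimum of $\sum_i|c_i|$ over its finite expansions in features. The constant one is a feature, and a product of two features is a convex combination of features. Weight is therefore submultiplicative. The weight of a matrix, defined as the largest row sum of the weights of its entries, is submultiplicative as well.

Apply Lemma A.1, and represent each complex matrix $A+iB$ by the real matrix $\left(\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\right)$. Unitaries become orthogonal matrices of size at most eight. Every entry of $H_j$ and of $iH_j$ then has weight at most two. Hence
$$
e^{-i\theta_jH_j/2}=\cos(\theta_j/2)\mathbf 1-i\sin(\theta_j/2)H_j
$$
has weight at most $1+8\theta_j\le e^{8\theta_j}$.

Cut $W$ into consecutive pieces, closing a piece as soon as its total angle reaches $\pi/2$. There are at most $P+1$ pieces, each of total angle at most $\pi$. Every entry $v$ of a piece has weight at most $e^{8\pi}<2^{37}$, so $2^{-37}v\in\mathcal N_R(0)$. Since $|v|\le1$, applying 37 clipped doublings gives $v\in\mathcal N_R(37)$. The same holds for the entries of $H_0$.

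The function $f$ is one entry of a product of at most $2P+3$ such orthogonal matrices. Multiplying two of them takes one layer of products and three layers of sums. All partial sums lie in $[-1,1]$ by Cauchy–Schwarz, so clipping has no effect. A balanced multiplication tree gives the stated height. ∎

### B.2 From networks to formulas

Repeating the identity $\Phi=(\beta\wedge\Phi|_{\beta=1})\vee(\neg\beta\wedge\Phi|_{\beta=0})$ writes any Boolean function as a formula in which the $r$th variable occurs at depth at most $2r$. We call this *expansion* in the chosen order of variables.

**Lemma B.1.** *Consider a tree of node functions of height $h$ whose leaves are $s$-digit numbers. For every $m\ge1$, there is a list of $m+1$ formulas in their digits, of depth at most $18m+36h+6$, whose value is within $2^{-m}$ of the output.*

*Proof.* A *digit sequence* for $u\in[-1,1]$ is a sequence of integers $e_0,e_1,\ldots\in[-3,3]$ whose partial sums $u^{(j)}=\sum_{i\le j}2^{-i}e_i$ satisfy $|u-u^{(j)}|\le2^{-j}$. We store each $e_j$ in three bits. At a leaf, take $e_0=\beta_1-1$ and $e_j=\beta_{j+1}$, with $\beta_l=0$ for $l>s$. These bits have depth zero.

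Let $w=\varphi(u,v)$ be a node, and extend $\varphi$ to $\mathbb R^2$ by clipping its arguments. Define $w^{(j)}$ as the multiple of $2^{-j}$ nearest to $\varphi(u^{(j+2)},v^{(j+2)})$, with a fixed rule for ties. Then
$$
|w-w^{(j)}|\le2\cdot2^{-j-2}+2^{-j-1}=2^{-j}.
$$
The integers $e_0=w^{(0)}$ and $e_j=2^j(w^{(j)}-w^{(j-1)})$ have modulus at most three, so they form a digit sequence for $w$. Digit $j$ depends only on digits $0,\dots,j+2$ of $u$ and $v$.

We claim that digit $j$ of a node at height $t$ has depth at most $12(j+3t)$. Expand each of its bits in order of *decreasing* input index. There are six bits for each index, so those of index $i$ occur at depth at most $12(j+3-i)$. By induction they are computed in depth $12(i+3t-3)$. The sum is $12(j+3t)$, as claimed.

At the root, clip $w^{(m)}$ to $[-1,1-2^{-m}]$. The result is an $(m+1)$-digit number within $2^{-m}$ of $w$. Each of its digits is a function of $3(m+1)$ bits of depth at most $12(m+3h)$. One more expansion proves the lemma. ∎

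### B.3 From formulas to circuits

**Lemma B.2.** *Let $u_1,\dots,u_J\in\mathcal N_R(0)$, and consider a list of formulas of depth at most $d$ in the digits of $J$ numbers with $s$ digits each. Suppose that, for every $x$, its value is within $\varepsilon'$ of $g(x)$ whenever the $i$th number is within $2^{1-s}$ of $u_i(x)$ for all $i$. Then, for $0<\varepsilon\le1/2$,*
$$
P_R(g,\varepsilon'+\varepsilon)\le(J2^{d+s}/\varepsilon)^{O(1)}.
$$

*Proof.* We first convert the value into an angle. Put $m=\lceil\log_2(1/\varepsilon)\rceil+4$. Truncate the value to $m$ digits, take its arccosine, and round this to $\vartheta=\pi\sum_{l=1}^m2^{-l}\Psi_l$ with bits $\Psi_l$. By expansion, each $\Psi_l$ has depth at most $d'=d+2m$. Since $(2+\pi)2^{-m}<\varepsilon/3$, every admissible choice of the $J$ numbers gives an angle in the interval
$$
I_x=\{\vartheta\in[0,\pi]:|\cos\vartheta-g(x)|\le\varepsilon'+\varepsilon/3\}.
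$$

We next choose the rounding rules. Let $\Delta=2^{1-s}$ and $T=\lceil6\pi J/\varepsilon\rceil$. For $0\le t<T$, rule $t$ rounds $u$ to $\Delta\lfloor u/\Delta+t/T\rfloor$, clipped to $[-1,1-\Delta]$. This moves $u$ by at most $\Delta$. Call $t$ *good at $x$* if every $u_i(x)$ has distance at least $\Delta/(3T)$ from $\Delta(\mathbb Z-t/T)$. These sets are $\Delta/T$ apart for different $t$, so at most $J$ rules are bad at any $x$. Outside the excluded intervals, each digit of rule $t$ agrees with a $(2T/\Delta)$-Lipschitz function $\chi$ with values in $[0,1]$. We call the gates $R_y(\pi\chi(u_i))$ *leaf gates*. For a good rule, a leaf gate is the identity if its digit is zero and a half-turn if it is one.

Formulas preserve this representation of bits by Bloch rotations. Fixed gates can move the axis of a half-turn to any position. Negation is multiplication by a fixed half-turn about the same axis. For AND, place the axes of the two inputs $A,B$ at an angle $\pi/4$. Then $ABAB$ is a half-turn if both bits are one, and the identity otherwise. OR follows from De Morgan's law. We obtain products $Q_{t,l}$ of fixed gates and at most $4^{d'}$ leaf gates. For good $t$, the rotation of $Q_{t,l}$ is the identity if $\Psi_l=0$, and the half-turn about $e_x$ if $\Psi_l=1$.

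With $a_l=\pi2^{-l}/T$, define
$$
G=\prod_{t=0}^{T-1}G_t,\qquad G_t=\prod_{l=1}^mR_y(a_l/2)\,Q_{t,l}\,R_y(-a_l/2)\,Q_{t,l}^\dagger .
$$
For good $t$, we have $G_t=R_y(\vartheta_t/T)$ with $\vartheta_t\in I_x$. For every $t$, unitarity of the $Q_{t,l}$ gives $\|G_t-\mathbf 1\|\le\pi/(2T)$. Replacing each bad factor by a copy of a good one therefore changes $G(x)$ by at most $\pi J/T\le\varepsilon/6$. The resulting gate is a rotation by an average of angles in $I_x$, and this average lies in $I_x$. Thus the output of $G$ is within $\varepsilon'+2\varepsilon/3$ of $g$ at every input.

Finally, $G$ consists of at most $B=2Tm4^{d'}$ leaf gates or their inverses and, after merging, at most $B+1$ fixed gates. Apply Lemma A.2(b) to each leaf gate with $\eta=\varepsilon/(8B)$. This adds at most $\varepsilon/4$ to the output error, which leaves room to pass from uniform limits to a finite circuit. The power is $O(B(T/\Delta)^3\eta^{-4})$, which has the required form. ∎

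*Proof of Theorem 1(b).* Take $m=\lceil\log_2(1/\varepsilon)\rceil+2$ and $s=h+m+1$. Errors of $2^{1-s}$ in the $J=2^h$ leaves change the network by at most $2^{-m}$. The formulas of Lemma B.1 therefore have a value within $2^{1-m}\le\varepsilon/2$ of $u(x)$. Apply Lemma B.2 with both errors equal to $\varepsilon/2$. ∎

## C Formula size

*Proof of Theorem 2.* **From power to formulas.** Put $\ell=\log_2(b(2+P_R(g,\varepsilon))/\varepsilon)$. By Theorem 1(a), $g$ is within $\varepsilon$ of a network of height $h=O(\ell)$.

Each leaf is the mean of a random feature, because the features are closed under negation. The grid has at most $4^b$ points. By Hoeffding's inequality and a union bound, some average of $O(b4^h/\varepsilon^2)$ features is within $2^{-h}\varepsilon/3$ of the leaf on the entire grid. Computing these averages by balanced trees gives a network of height $h'=O(\ell)$ whose leaves are single features. The added error is at most $\varepsilon/3$. For entanglement, include one more layer of products, so that every leaf depends on one coordinate.

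We need each leaf to accuracy $2^{-h'}\varepsilon/3$, which takes $O(\ell)$ digits. For entanglement, these digits are allowed as leaves of a bipartite formula. For coherence, a sufficiently accurate value of $\cos(2\pi kj/2^b+\phi)$ is determined by the leading $O(\ell)$ bits of $kj\bmod2^b$. Only $k\bmod2^b$ matters, so multiplication and expansion compute its digits in depth $O(\ell)$. Lemma B.1, with output error $\varepsilon/3$, now gives $O(\ell)$ formulas of depth $O(\ell)$ and total error $2\varepsilon$. Their total size is $2^{O(\ell)}$.

**From formulas to entangling power.** Balance the formulas, of total size $F$, and push their negations to the leaves. Let $T=\lceil8/\varepsilon\rceil$. For $t=1,\dots,T$, round each coordinate to an adjacent grid point, switching at the fraction $t/(T+1)$ of each grid interval. Points beyond an extreme grid point are rounded to that point.

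Choose disjoint neighborhoods of the switching points. Outside the neighborhoods for rule $t$, each leaf, composed with this rule and written with values $\pm1$, agrees with a continuous function of one coordinate bounded by one. Such a function is a feature. Replace AND and OR by minimum and maximum. The value of the list is a convex combination of its $\pm1$ outputs and the constant $-1$. Averaging over $t$ therefore gives a network of height $O(\log(F/\varepsilon))$.

At each input, all but at most two rules give a value within $2\varepsilon$ of $g$. The network is thus within $2\varepsilon+4/T\le5\varepsilon/2$ of $g$. Apply Theorem 1(b) with error $\varepsilon/2$.

**From formulas to cohering power.** We recover the digits of $x$ as in Kitaev's phase estimation [22], in the parallel form of Ref. [23]. Put $y=x/(2\pi)$, and measure distances between phases modulo one. Use the features $\cos(2^ix)$ and $\sin(2^ix)$ for $0\le i\le b$. Any approximations within $2^{-7}$ determine, by a fixed lookup table, a number $\alpha_i\in\{0,\frac18,\dots,\frac78\}$ within $1/8$ of $2^iy$.

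Set $y_b=\alpha_b$. Suppose that $y_{i+1}\in[0,1)$ is within $2^{i+1-b}/8$ of $2^{i+1}y$. One of $y_{i+1}/2$ and $(1+y_{i+1})/2$ is then within $2^{i-b}/8\le1/16$ of $2^iy$; call it $y_i$. It is within $3/16$ of $\alpha_i$, while the other candidate has distance at least $5/16$. The three leading bits of $y_{i+1}$ determine both candidates to an error below $1/16$. Together with $\alpha_i$, they therefore determine the choice.

An automaton with eight states thus produces the bits of $y_0$. Composing its transitions along balanced trees computes each bit in depth $O(\log b)$. Rounding and comparison then find the grid point nearest to $2\pi y_0$ modulo $2\pi$. This point is within $4\pi2^{-b}$ of $x$.

Feeding its bits to the balanced formulas gives a value within $2\varepsilon$ of $g(x)$, in depth $O(\log(bF))$. Lemma B.2 with $J=2b+2$ and $s=8$ completes the proof. ∎

## D Imaginarity requirement

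*Proof of Theorem 3.* **Lower bound.** Let $s(x)$ be the Bloch vector at any stage of a circuit. Put $T=\operatorname{diag}(1,-1,1)$ and $s'(x)=Ts(-x)$. Initially $s=s'=e_z$. An encoding gate applies the same rotation to $s$ and $s'$. A trainable gate $V$ applies $O=O(V)$ to $s$ and $TOT$ to $s'$.

By [1, Appendix D], $\|O-TOT\|=2p_I(V)$. The angle between $s$ and $s'$ therefore grows by at most $2\arcsin p_I(V)$ at this gate. The final latitudes are $\arcsin f(x)$ and $\arcsin f(-x)$. If $\|f-g\|_\infty\le\varepsilon$, they differ by at least $2\alpha$ for some $x$. Hence $\alpha\le\sum_j\arcsin p_I(V_j)$. The function $t\mapsto\sin\min\{t,\pi/2\}$ is nondecreasing and subadditive on $[0,\infty)$, so $\sin\alpha\le\sum_jp_I(V_j)$.

**Free rotations.** With $D=R_z(kx)$, formula (A.2) uses only real trainable gates, since conjugation by $R_y(\pi)$ inverts the encoding. It gives $R_y(a\cos kx)$ as a uniform limit. The identity $D^\dagger YD-DYD^\dagger=2\sin(kx)X$ gives $R_x(a\sin kx)$ in the same way, and a real change of basis turns this into $R_z(a\sin kx)$. Cosine and sine polynomials are dense among the even and odd continuous functions on $[-1,1]$. Real circuits therefore approximate $R_y(\gamma(x))$ for every continuous even $\gamma$, and $R_z(\psi(x))$ for every continuous odd $\psi$.

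**Upper bound.** Since $\varepsilon>0$, we have $\alpha<\pi/2$. Set
$$
\vartheta(x)=\max\{\vartheta_-(x),\ \vartheta_-(-x)-2\alpha\}.
$$
Then $\vartheta_-\le\vartheta\le\vartheta_+$, so $\sin\vartheta$ is within $\varepsilon$ of $g$. Moreover, $|\vartheta(x)-\vartheta(-x)|\le2\alpha$. Write $\vartheta=\beta+\gamma$ with $\beta$ odd and $\gamma$ even, so that $|\beta|\le\alpha$.

Define the odd continuous function $\psi=\arcsin(\sin\beta/\sin\alpha)$, with $\psi=0$ if $\alpha=0$. The gates $R_y(\pi/2)$, $R_z(\psi)$ and $R_x(\alpha)$, applied in this order, send $e_z$ to
$$
(\cos\psi,\ \cos\alpha\sin\psi,\ \sin\beta).
$$
The azimuth of this vector is $\arcsin(\cos\alpha\sin\psi/\cos\beta)$, which is again odd and continuous. A free $z$ rotation removes it and leaves $(\cos\beta,0,\sin\beta)$. The free rotation $R_y(-\gamma)$ then gives the output $\sin(\beta+\gamma)=\sin\vartheta$.

The only non-real trainable gate is $R_x(\alpha)$, of power $\sin\alpha$. To obtain a finite circuit with error at most $\varepsilon$, apply the construction with some $\varepsilon'<\varepsilon$. Since $\alpha$ is continuous in the error, letting $\varepsilon'\to\varepsilon$ proves the theorem. ∎

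## E Learning complexity

Fix a family from Table 1, and let $\mathcal F(P)$ be its model functions of power at most $P$.

### E.1 Covering the model functions

**Lemma E.1.** *For $P\ge1$ and $0<\eta\le1$, the class $\mathcal F(P)$ is covered by $\exp O(P^2\Lambda/\eta^2)$ balls of radius $\eta$. Here $\Lambda=\log(2+L\eta^2/P^2)$ for coherence, $\Lambda=N$ for entanglement and $\Lambda=n$ for magic.*

*Proof.* By Lemma A.1, $W$ is the evolution under a piecewise constant Hamiltonian $H(t)/2$ with $\|H(t)\|\le1$. Padding with $H=0$ makes the total time a fixed number $\Theta=O(P)$. Divide it into $K$ slots of length $\delta=\Theta/K$, and let $W_r$ be the evolution in slot $r$.

Independently for each slot, draw a uniform time $t$ in the slot. Then draw a Hamiltonian $\widehat H_r$ with conditional mean $H(t)$, taking zero if $H(t)=0$. We use that a unit vector in two or three dimensions is a convex combination of the vectors $\pm2e_a$.

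- For coherence, apply this to $(\cos\phi_j,\sin\phi_j)$. Then $\widehat H_r$ is twice a generator with the same frequency and a phase in $(\pi/2)\mathbb Z$.
- For entanglement, apply it independently to $a_j(x_1)$ and $b_j(x_2)$ at each of the $2N$ coordinate values.
- For magic, apply it to the three coefficients. Then $\widehat H_r$ is twice a signed Pauli term.

In all cases $\|\widehat H_r\|\le4$. Put $\widehat W_r=e^{-i\delta\widehat H_r/2}$ and $\widehat W=\widehat W_K\cdots\widehat W_1$. The first-order terms of $\mathbb E\widehat W_r$ and $W_r$ agree, and their remainders are at most $2\delta^2$ and $\delta^2/8$. By independence, $\|\mathbb E\widehat W-W\|\le3K\delta^2$. Since $\widehat W$ and $W$ are unitary, at every input
$$
\mathbb E\bigl\|(\widehat W-W)|0\rangle\bigr\|^2
=2\operatorname{Re}\langle0|W^\dagger(W-\mathbb E\widehat W)|0\rangle\le6\Theta^2/K .
$$
Choose $K=O(P^2/\eta^2)$ with a sufficiently large constant, and integrate over $\mu$. Some outcome $\widehat W$ then has an output within $\eta/2$ of $f$.

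It remains to count the possible outcomes and readouts over all circuits.

For coherence, the sampled frequencies still have total variation at most $L$ from the starting value zero; a zero Hamiltonian is assigned the preceding frequency. There are at most $2^K\binom{L+K}{K}$ such sequences. Each slot has five further choices, and the readout has two. The logarithm of the count is $O(K\log(2+L/K))$.

For magic, each slot and the readout have at most $2\cdot8^n+1$ choices.

For entanglement, each slot has at most $6^{2N}+1$ choices. Rounding the $2N$ unit vectors in $H_0$ to an $\eta/4$-net of the sphere adds an error of at most $\eta/2$. It contributes $O(N\log(2/\eta))=O(NK)$ to the logarithm of the count. ∎

### E.2 Separated model functions

**Lemma E.2.** *There are absolute constants $c_0,\varepsilon_0>0$ such that, for $3\le P\le P_{\max}$, the class $\mathcal F(P)$ contains at least $e^{c_0\Gamma(P)}$ functions at pairwise distances greater than $4\varepsilon_0$.*

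*Proof.* We use the Gilbert–Varshamov bound in the following form. Over an alphabet of size $q\ge2$, there are $q^{\Omega(K)}$ words of length $K$ that differ pairwise in at least $K/4$ positions.

**Coherence.** Let $K=\lfloor P^2\rfloor$ and $q=\lfloor L/(8K)\rfloor\ge2$. Interpret the $j$th letter of a codeword as a frequency
$$
k_j\in\{4((j-1)q+1),\,4((j-1)q+2),\,\dots,\,4jq\}.
$$
For a small constant $0<\eta\le1/2$, put $\theta=\eta/\sqrt K$. For signs $\xi_j$, set
$$
W=\prod_{j=1}^KR_z(k_jx)\,R_y(\xi_j\theta)\,R_z(-k_jx).
$$
Follow $W$ by $R_y(-\pi/2)$, so that $f=\langle0|W^\dagger XW|0\rangle$. The power is at most $1+\eta\sqrt K\le P$. The frequencies increase, so after cancelling adjacent encoding gates the depth is $2k_K\le L$.

Expanding the product gives
$$
W|0\rangle=\sum_{S\subseteq\{1,\dots,K\}}\Bigl(\prod_{j\in S}\xi_j\Bigr)\cos^{K-|S|}(\theta/2)\sin^{|S|}(\theta/2)\,|\psi_S\rangle .
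$$
The unit vectors $|\psi_S\rangle$ do not depend on the signs. We have $|\psi_\emptyset\rangle=|0\rangle$ and $|\psi_{\{j\}}\rangle=e^{ik_jx}|1\rangle$. Define the remainder
$$
\rho=W|0\rangle-|0\rangle-\frac\theta2\sum_j\xi_je^{ik_jx}|1\rangle .
$$
For uniform random signs, orthogonality of their products yields
$$
\mathbb E\|\rho\|^2\le\bigl(1-\cos^K\tfrac\theta2\bigr)^2+K\bigl(\tfrac\theta2-\cos^{K-1}\tfrac\theta2\,\sin\tfrac\theta2\bigr)^2+\binom K2\sin^4\tfrac\theta2=O(\eta^4).
$$
The last term bounds the probability of at least two successes in $K$ trials of probability $\sin^2(\theta/2)$.

If $W|0\rangle=a|0\rangle+b|1\rangle$, then $f=2\operatorname{Re}(\bar ab)$. Hence
$$
\Bigl|f-\theta\sum_j\xi_j\cos k_jx\Bigr|\le4\|\rho\|.
$$
For each codeword we can therefore fix signs for which this difference is $O(\eta^2)$ in $L^2(\mu)$.

The cosines are orthogonal on $[-\pi/4,\pi/4]$. The cosine sums of two distinct codewords thus have squared $L^2(\mu)$ distance at least $(\pi/8)(K/4)\theta^2\ge\eta^2/16$. Fix $\eta$ so small that the model functions have $L^2(\mu)$ distance at least $\eta/8$. They are bounded by one, so their $L^1(\mu)$ distance is at least $\eta^2/128$. Finally, $K\log q=\Omega(\Gamma(P))$.

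**Magic.** Use the same circuit on the first qubit, with $Z^{k_j\cdot x}$ in place of $R_z(\pm k_jx)$. Choose the $k_j$ from $K$ disjoint subsets of $\{0,1\}^n$, each of size $q=\lfloor2^n/K\rfloor$. By (A.1), the power is at most $\eta\sqrt K$. The calculation above applies with $(-1)^{k_j\cdot x}$ in place of $e^{ik_jx}$, and these functions are orthonormal. Since $K\le2^{n/2}$, we have $K\log q=\Omega(P^2n)$.

**Entanglement.** Let $K=\lfloor P^2/8\rfloor$. For a real $K\times N$ matrix $A$, Khintchine's inequality gives
$$
\max_{a\in\{\pm1\}^K,\,b\in\{\pm1\}^N}a^{\mathsf T}Ab
\ \ge\ \sum_{v}\mathbb E_a\Bigl|\sum_ia_iA_{iv}\Bigr|
\ \ge\ \frac1{\sqrt{3K}}\sum_{i,v}|A_{iv}|.
$$
Comparing support functions, every $K\times N$ sign matrix $S$ lies in $\sqrt{3K}$ times the convex hull of the matrices $ab^{\mathsf T}$.

Partition the $N$ values of $x_1$ into $K$ classes of size at least $N/(2K)$, and regard $S$ as a function of the class of $x_1$ and of $x_2$. Each $ab^{\mathsf T}$ extends to a feature by interpolating its factors. By Lemma A.2(a), a gate equal to $R_y(\frac\pi2-\frac\pi2S)$ on the support of $\mu$ has cost at most $\frac\pi2\sqrt{3K}\le P$. Its output there is $S$.

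A binary code of length $KN$ gives $2^{\Omega(KN)}$ such functions at pairwise distance at least $1/4$. Finite circuits approximate them with pairwise distance at least $1/5$. ∎

### E.3 Queries and examples

Write $\langle u,v\rangle=\int uv\,d\mu$.

*Proof of Theorem 4(a).* By Lemma E.1 with $\eta=\varepsilon/12$, every target is within $\varepsilon/6$ of one of $J$ fixed functions $f_1,\dots,f_J$, where $\log J=O(\Gamma(P)/\varepsilon^2)$.

We use the minimum-distance estimate of Yatracos [24]. For all $i,j$, let $q_{ij}=\operatorname{sign}(f_i-f_j)$ and query $y\,q_{ij}(x)$, whose mean is $\langle q_{ij},g\rangle$. Output the function $f_k$ whose correlations with the $q_{ij}$ have the smallest maximal deviation from the answers.

If $f_i$ is within $\varepsilon/6$ of $g$, its deviation is at most $\varepsilon/6+\tau$, and so is that of $f_k$. Therefore
$$
\|f_k-f_i\|_{L^1(\mu)}=\langle q_{ki},f_k-f_i\rangle\le\varepsilon/3+2\tau .
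$$
The output is thus within $\varepsilon/2+2\tau\le\varepsilon$ of $g$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log2J)$ examples answer all $J^2$ queries to tolerance $\varepsilon/4$ with probability at least $2/3$. ∎

*Proof of Theorem 4(b).* Start with the functions of Lemma E.2. We first remove those with a small requirement. Let $0<\kappa<1$ and $\kappa\varepsilon P\ge1$. Lemma E.1 covers $\mathcal F(\kappa\varepsilon P)$ by
$$
\exp O\bigl(\kappa^2\log(2/\kappa)\,\Gamma(P)\bigr)
$$
balls of radius $\varepsilon$. Fix $\kappa$ so small that this number is at most $e^{c_0\Gamma(P)/2}$. A function within $\varepsilon$ of $\mathcal F(\kappa\varepsilon P)$ is within $2\varepsilon$ of a center. Each center is that close to at most one of the separated functions. For sufficiently large $c_2$, removing these functions leaves a set $\mathcal S$ of size $e^A$ with $A\ge c_0\Gamma(P)/2$.

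We next pass to a subset on which every query is uninformative. Begin with the reference function $w=0$. Suppose that some measurable $v$ with $|v|\le1$ satisfies $\langle v,f-w\rangle>\tau$ for more than a fraction $e^{-\tau^2A/2}$ of the current set. Keep only these $f$, and replace $w$ by $w+\tau v$. Every retained function satisfies
$$
\|f-w-\tau v\|_{L^2(\mu)}^2\le\|f-w\|_{L^2(\mu)}^2-\tau^2 .
$$
The squared distance is initially at most one, so the process stops after at most $\tau^{-2}$ steps. The final set $\mathcal S'$ has at least $e^{A/2}$ elements. Applying the stopping condition to $v$ and $-v$ gives, for every $|v|\le1$,
$$
\Pr_{f\in\mathcal S'}\bigl[\,|\langle v,f-w\rangle|>\tau\,\bigr]\le2e^{-\tau^2A/2}. \tag{E.1}
$$
The ensemble is the uniform distribution on $\mathcal S'$.

Every query has the form $q(x,y)=q_0(x)+y\,v(x)$ with $|v|\le1$. Let the oracle answer $\int q_0\,d\mu+\langle v,w\rangle$ whenever this is within the tolerance, and the true mean otherwise. Fix the randomness of a learner that makes at most $Q$ queries, and consider its run on these reference answers. By (E.1), this is its actual run for all but a fraction $2Qe^{-\tau^2A/2}$ of the targets. Its output on this run is within $\varepsilon$ of at most one target. Averaging over its randomness, the success probability is at most
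$$
2Qe^{-\tau^2A/2}+e^{-A/2}.
$$
When $e^{-A/2}\le1/3$, success with probability $2/3$ forces $Q\ge e^{\tau^2A/2}/6$.

For a learner with $m$ examples, fix its randomness and the $m$ inputs, all of which are independent of the target. There are $2^m$ label sequences and hence at most $2^m$ outputs. Each output is within $\varepsilon$ of at most one target. The success probability is therefore at most $2^me^{-A/2}$, which forces $m=\Omega(A)$.

Taking $c_1\le\kappa\varepsilon$ sufficiently small and $c_2$ sufficiently large proves the theorem. ∎
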